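# Learning k-bounded context-free grammars with hidden non-terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a non-terminal *hidden* if the teacher will not answer membership queries about it. Fix $k\ge 1$ and a graph specifying which non-terminals may occur in the productions of which. We show, with no complexity assumption, that the resulting $k$-bounded grammars can be learned in polynomial time in Angluin's model if and only if no cycle of the graph is entirely hidden. In particular, her result for grammars with one non-terminal fails for two, even for right-linear grammars. When hypotheses are unrestricted, two non-terminals are as hard to learn as arbitrarily many. We also show that equivalence of linear grammars with one non-terminal is undecidable.

## 1 Introduction

We ask which non-terminals a teacher must answer for if a context-free grammar is to be learned efficiently. Angluin [1] learns $k$-bounded grammars in polynomial time from equivalence queries and membership queries for every non-terminal. She observes that ordinary membership queries therefore suffice when there is just one non-terminal.

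Angluin and Kharitonov [4] show, under cryptographic assumptions, that ordinary membership queries do not suffice in general. Their hard instances have no bound on the number of non-terminals. Positive results such as those of Ishizaka [9] and Clark [6] restrict the grammar so that information about its non-terminals can be recovered from its language.

These results do not say what happens when there are two non-terminals, or when the teacher answers for every non-terminal but one. As far as we know, the question has not been raised.

The answer depends on recursion. A fixed number of non-terminals can be hidden at polynomial cost, provided that every recursion passes through a visible one. A single hidden non-terminal that calls itself makes the problem infeasible.

The reason is that one non-terminal can simulate a whole grammar, and a second can conceal everything about the simulation except the language generated. The simulation extends a device of Mika and Szykuła [12] from automata to context-free grammars. Our unconditional lower bound combines it with a linear-algebraic analysis of the parse trees of an arbitrary hypothesis. Section 4 describes what is taken from earlier work.

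## 2 Preliminaries

### 2.1 Grammars

We use the notation of [1]; the standard constructions we need are in [8]. A grammar is written $G=(T,N,P,S)$, the empty string is $\lambda$, and $L_G(A)$ is the set of terminal strings derivable from $A$. The *size* of $G$ is $|T|+|N|+|P|$ plus the total length of the right-hand sides.

A grammar is *$k$-bounded* if each right-hand side has at most $k$ occurrences of non-terminals, and *linear* if it is 1-bounded. It is *right-linear* if a non-terminal can occur in a right-hand side only as the last symbol.

A grammar is *proper* if no right-hand side is $\lambda$ or a single non-terminal. For fixed $k$, a $k$-bounded grammar can be made proper in polynomial time. The usual procedure preserves $N$, $k$-boundedness, right-linearity, and each set $L_G(A)-\{\lambda\}$.

### 2.2 Dependency graphs and hidden non-terminals

A *dependency graph* is a directed graph $D$ on $N$ in which every vertex is reachable from $S$. Loops are allowed and count as cycles. A grammar with non-terminals $N$ and start symbol $S$ *conforms* to $D$ if $(A,A')$ is an edge whenever $A'$ occurs in the right-hand side of a production for $A$.

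A set $Q$ with $S\in Q\subseteq N$ specifies the *visible* non-terminals. The others are *hidden*.

### 2.3 Queries and time

The learner is given $T$, $N$ and $S$, and must output a hypothesis equivalent to the target $G$.

For a string $w$ and a visible non-terminal $A$, it may ask whether $w\in L_G(A)$. When $A=S$ this is an ordinary *membership query*. It may also propose a hypothesis $H$ in an *equivalence query*. The teacher then either confirms that $L(H)=L(G)$ or chooses a *counter-example* from the symmetric difference.

The learner runs in *polynomial time* if, at every moment, the time it has used is bounded by a polynomial in the size of $G$ and the length of the longest counter-example received so far.

We use the following result, which is Theorem 1 of [1]. *For fixed $k$, if $Q=N$, the $k$-bounded grammars can be learned in polynomial time using hypotheses with non-terminal set $N$.* The analysis in [1] applies to every initial part of a run, so it gives polynomial time in the sense just defined.

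For negative results we allow more liberal hypotheses than [1] does. The most liberal are *general hypotheses*, drawn from any representation in which membership can be tested in polynomial time.

## 3 The non-terminals that can be hidden

**Theorem 1** *Fix $k\ge1$, a dependency graph $D$ on $N$, and a set $Q$ of visible non-terminals. Consider the $k$-bounded grammars that conform to $D$, over all terminal alphabets.*

*(a) If every cycle of $D$ meets $Q$, they can be learned in polynomial time using hypotheses with non-terminal set $N$.*

*(b) If some cycle of $D$ misses $Q$, they cannot be learned in polynomial time, even if the hypotheses may be arbitrary context-free grammars with at most $r$ non-terminals, for any fixed $r$.*

Part (b) rests on the following bound, which holds for learners of unlimited computational power.

**Theorem 2** *For every sufficiently large $t$ there is a family of right-linear grammars of size $t^{O(1)}$, with two non-terminals and a common terminal alphabet, that has the following property. Suppose an algorithm learns the family from equivalence and membership queries, using context-free hypotheses with at most $t$ non-terminals. Then a teacher giving counter-examples of length $t^{O(1)}$ can force it either to make at least $2^t-1$ queries or to produce a hypothesis of size greater than $2^t$.*

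If the hypotheses may have any number of non-terminals, the case of two non-terminals contains the general problem.

**Theorem 3** *Fix $k\ge1$. Suppose the $k$-bounded grammars over $\{0,1\}$ with two non-terminals can be learned in polynomial time from equivalence and membership queries, using context-free hypotheses. Then so can all $k$-bounded grammars. The statement remains true with "right-linear" in place of "$k$-bounded", with general hypotheses in place of context-free ones, or with both changes.*

Every context-free grammar has a 2-bounded equivalent of linear size. So for a learner given a bound on the size of the target, the case $k=2$ with two non-terminals is as hard as learning all context-free grammars.

**Corollary 4** *Assume that at least one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers. Then right-linear grammars over $\{0,1\}$ with two non-terminals cannot be learned in polynomial time from equivalence and membership queries, even using general hypotheses. Under the same assumption, Theorem 1(b) holds for $T=\{0,1\}$ and general hypotheses.*

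Grammars with one non-terminal are learnable for each fixed $k$, but no program can act as a teacher for all of them.

**Theorem 5** *It is undecidable whether two linear grammars over $\{0,1\}$, each with one non-terminal, are equivalent.*

Sections 3.1 to 3.3 give the simulation and prove Theorems 3 and 5. Sections 3.4 and 3.5 construct and analyze the family for Theorem 2. Section 3.6 completes the remaining proofs.

### 3.1 Code words and junk

Let $G$ be a proper $k$-bounded grammar, $k\ge1$, with terminal alphabet $T$. Name its non-terminals $A_1,\dots,A_{n-2}$, where $n\ge 3$ and $A_1$ is the start symbol. Let $0$ and $\#$ be new symbols.

We use an alphabet $\Delta$ and an integer $\ell$, chosen in one of two ways:

- the *plain* encoding has $\Delta=T\cup\{\#\}$ and $\ell=1$;
- the *binary* encoding has $\Delta=\{1\}$ and $\ell=|T|+1$.

A *block* is a string over $\Delta$ of length between $1$ and $\ell$. In either encoding there are $|T|+1$ blocks, and we identify them with the elements of $T\cup\{\#\}$. The new terminal alphabet is $\Sigma=\Delta\cup\{0\}$.

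Put $\sigma=0^n\#0^n$. For $w=a_1\cdots a_q\in T^+$, let

$$e(w)=a_1\,\sigma\,a_2\,\sigma\cdots\sigma\,a_q .$$

For $1\le i\le n-2$, the strings $0^ie(w)$ and $e(w)0^i$ are the *left* and *right code words* of the pair $(A_i,w)$. A code word determines its pair, and it has zeros at exactly one end.

A *flaw* is any of the following strings:

$$0^{n+1};\qquad\text{a string in }\Delta^{\ell+1};\qquad a0^ga'\ \text{ with } a,a'\in\Delta \text{ and } 1\le g<n .$$

Thus, in a string containing no flaw, a non-empty run of zeros between two symbols of $\Delta$ has length exactly $n$.

A string $z\in\Sigma^*$ is *junk* if $0z$ contains a flaw. Equivalently, $z$ contains a flaw or begins with $0^n$. Let $J$ be the set of junk strings. No code word is junk. For all strings $x$ and $y$,

$$z\in J\quad\text{implies}\quad zy\in J\ \text{ and }\ x0zy\in J. \tag{1}$$

We first generate $J$ using a single non-terminal $X$. In the following definitions $0\le p,p'<n$, $1\le g<n$, $a\in\Delta$, $x\in\Delta^{\ell+1}$, and $b$ ranges over the blocks. Let

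$$U=\{0^n\}\cup\{0^px\}\cup\{0^pb0^ga\},\qquad V=\{0^p\}\cup\{0^pb0^{p'}\}.$$

Then $U\subseteq J$ and $\lambda\in V$. The *junk productions* are

$$X\to uv\ \mid\ uvX\ \mid\ 0^pb0X\qquad(u\in U,\ v\in V).$$

They are right-linear, and in either encoding their total size is polynomial in $n$ and $|T|$.

**Lemma 6** *Every junk string can be derived from $X$ by junk productions. Conversely, substituting a junk string or a code word for $X$ in the right-hand side of a junk production gives a junk string.*

Let $z\in J$. We prove the first claim by induction on $|z|$.

Suppose $z=uy$ with $u\in U$. If $y\in J$, use $X\to uX$ and the induction hypothesis. If $y\notin J$, then $y$ has no flaw and begins with fewer than $n$ zeros. So either $y\in V$, or $y=0^pby'$ where $p<n$, $b$ is a block, and $y'$ begins with $0^n$. In the first case $X\to z$ is a junk production. In the second case $y'\in J$, and we use $X\to u0^pbX$ and the induction hypothesis.

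Suppose instead that $z$ has no prefix in $U$. Then $z$ does not begin with $0^n$, so it contains a flaw. Its first run of symbols from $\Delta$ is a block, and hence $z=0^pb0y$ with $p<n$. A flaw beginning within $0^pb$ would give $z$ a prefix in $U$. So the flaw lies in $0y$, which means that $y\in J$. We use $X\to0^pb0X$ and the induction hypothesis.

The second claim follows from (1), except when a code word is substituted in $0^pb0X$. A code word begins with $0^ia$, where $0\le i\le n-2$ and $a\in\Delta$. The resulting string then contains $b0^{i+1}a$, and so contains a flaw. Lemma 6 follows.

### 3.2 Simulation by one non-terminal

Let $A_i\to\alpha_1\cdots\alpha_q$ be a production of $G$, where each $\alpha_j$ is a single symbol. Begin with the string $\alpha_1\sigma\alpha_2\sigma\cdots\sigma\alpha_q$ and make the following changes.

1. If $j\ge2$ and $\alpha_j=A_h$, replace $\alpha_j$ and the $h$ zeros before it by $X$.
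2. If $\alpha_1=A_h$, replace $\alpha_1$ and the $h$ zeros after it by $X$. These zeros exist because $G$ is proper.

The replaced parts do not overlap. Call the result $\beta$. The two *simulating productions* for the given production are

$$X\to0^i\beta\qquad\text{and}\qquad X\to\beta0^i .$$

For example, if $n=5$, then $A_1\to A_2A_3$ gives $\beta=X000\#00X$.

Let $G^{(1)}$ be the grammar whose only non-terminal is $X$ and whose productions are the junk productions and the simulating productions. It is $k$-bounded and can be computed from $G$ in polynomial time.

**Lemma 7** *$L(G^{(1)})$ consists of $J$ and the code words of all pairs $(A_i,w)$ with $w\in L_G(A_i)$.*

Call the stated set $W$. Lemma 6 gives $J\subseteq L(G^{(1)})$. Both code words of a pair $(A_i,w)$ with $w\in L_G(A_i)$ are derivable, by induction on a parse tree for $w$. In the induction step we take a simulating production for the root. We substitute a right code word for an $X$ that replaced $\alpha_1$, and a left code word for every other $X$. Hence $W\subseteq L(G^{(1)})$.

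For the other inclusion it suffices to show that substituting elements of $W$ in a right-hand side gives an element of $W$. For junk productions this is Lemma 6.

Consider a simulating production for $A_i\to\alpha_1\cdots\alpha_q$. Substitute $y_j\in W$ for the $X$ that replaced $\alpha_j$, and suppose the result $z$ is not junk. Every $X$ in the right-hand side is either the first symbol or immediately follows a $0$. By (1), no $y_j$ is junk. Therefore each $y_j$ has the form $0^pe(w_j)0^{p'}$, where exactly one of $p,p'$ is non-zero and $w_j\in L_G(A_{p+p'})$.

Let $\alpha_j=A_h$. If $j\ge2$, then $z$ has a run of $n-h+p>0$ zeros between $\#$ and $e(w_j)$. Since $z$ has no flaw, $p=h$, and hence $p'=0$. If $j=1$, the run of $p'+n-h$ zeros after $e(w_1)$ gives $p'=h$ and $p=0$ in the same way.

In both cases $w_j\in L_G(A_h)$, and $y_j$ restores exactly the zeros that were removed. Let $w$ be obtained from $\alpha_1\cdots\alpha_q$ by replacing each non-terminal $\alpha_j$ by $w_j$. Then $w\in L_G(A_i)$, and $z$ is $0^ie(w)$ or $e(w)0^i$. So $z\in W$, and Lemma 7 follows.

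If $G$ is right-linear, the second kind of replacement never occurs, and we may omit the productions $X\to\beta0^i$. Then $G^{(1)}$ is right-linear, and the same proof gives Lemma 7 with left code words only. We make this omission whenever a right-linear grammar is wanted.

We can now prove Theorem 5. It is undecidable whether a linear grammar $F$ over $T$ generates $T^*$ [5]. Hence it is undecidable whether a proper linear grammar $F$ generates $T^+$.

Take the union of $F$ and a proper linear grammar $F'$ for $T^+$, with disjoint sets of non-terminals, and add a new start symbol $A_1$. Form $G$ by giving $A_1$ the right-hand sides of the start symbol of $F$. Form $G'$ by giving it those of the start symbol of $F'$. Every non-terminal other than $A_1$ has the same language in $G$ and $G'$.

Use the binary encoding, with the same numbering of non-terminals in both grammars. By Lemma 7, $G^{(1)}$ and $G'^{(1)}$ are equivalent if and only if $L(F)=T^+$. This gives Theorem 5.

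### 3.3 Hiding the simulation

Membership queries for $G^{(1)}$ reveal the language of every non-terminal of $G$. A second non-terminal removes this information.

Form $G^{(2)}$ from $G^{(1)}$ by adding a new start symbol $S$. Its productions are $S\to\beta$ for every junk production $X\to\beta$, together with

$$S\to\#0^{n-1}X .$$

The symbol $S$ occurs in no right-hand side. The grammar $G^{(2)}$ is $k$-bounded, and it is right-linear if $G^{(1)}$ is.

For $w\in T^+$ put $c(w)=\#0^ne(w)$. The map $c$ is injective, and $c(w)$ is never junk.

**Lemma 8** $L(G^{(2)})=J\cup\{c(w):w\in L(G)\}$.

By Lemmas 6 and 7, the productions copied from junk productions yield exactly $J$. Consider $\#0^{n-1}y$ with $y\in L(G^{(1)})$. If $y$ is junk, so is this string, by (1). If $y$ is a code word, the string contains a flaw unless $y$ begins with exactly one zero. The code words in $L(G^{(1)})$ that do so are the strings $0e(w)$ with $w\in L_G(A_1)$, and these give $c(w)$. Lemma 8 follows.

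To prove Theorem 3, we make one membership query for $\lambda$ and adjust every later hypothesis to agree with the answer. We may then assume that the target $G$ is proper. We run the given learner on the target $G^{(2)}$, in the binary encoding, and answer its queries as follows.

1. For a membership query $z$, answer *yes* if $z\in J$. If $z=c(w)$, ask the teacher about $w$ and return the answer. Otherwise answer *no*.
2. For an equivalence query $H$, propose to the teacher a hypothesis $H'$ for $\{w\in T^+:c(w)\in L(H)\}$. If it is accepted, output it and halt. If the teacher returns $w$, return $c(w)$.

A final output is translated as in step 2.

The language of $H'$ is the inverse image of $L(H)0^n$ under the homomorphism $a\mapsto\#0^na0^n$. If $H$ is a context-free grammar, the standard closure constructions give a grammar $H'$ in polynomial time. A general hypothesis is simply composed with $c$.

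By Lemma 8, every answer supplied is correct for $G^{(2)}$. The size of the target and the lengths of the counter-examples grow only polynomially. This gives Theorem 3. The reduction uses only targets of the form $G^{(2)}$.

### 3.4 The parity grammars

In this subsection and the next we use the plain encoding. Let

$$m=t^4,\qquad \gamma=22\lceil\log_2m\rceil,\qquad n=2t+3,\qquad \rho=2n+2,\qquad R=t\rho^2 .$$

We take $t$ sufficiently large throughout. In particular, since $R\gamma=O(t^3\log t)$,

$$2R\gamma<m. \tag{2}$$

Call an affine subspace of $\mathbb F_2^m$ *thin* if its codimension is at least $\gamma$.

**Lemma 9** *There are an alphabet $T_0$ of size $(m+1)\gamma2^\gamma=t^{O(1)}$ and a map $\varphi:T_0\to\mathbb F_2^m$ with the following property. For every thin affine subspace $E$, the fraction of letters $a\in T_0$ with $\varphi(a)\in E$ is at most $6m^{-22}$.*

Every thin affine subspace lies in one of codimension exactly $\gamma$. There are at most $2^\mu$ of the latter, where $\mu=(m+1)\gamma$.

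Choose the values $\varphi(a)$ independently and uniformly. For a fixed affine subspace of codimension $\gamma$, the probability that at least $6\mu$ letters are mapped into it is at most

$$\binom{\mu2^\gamma}{6\mu}2^{-6\mu\gamma}\le 2^{-6\mu}.$$

By the union bound, some choice maps fewer than $6\mu$ letters into each such subspace. Since $6\mu/|T_0|=6\cdot2^{-\gamma}\le6m^{-22}$, Lemma 9 follows.

Form $T$ by adding to $T_0$ another $m$ letters, which $\varphi$ maps to the standard basis vectors. Set $\varphi(0)=\varphi(\#)=0$, and extend $\varphi$ to strings by summing over their symbols. Then $\varphi(c(w))=\varphi(w)$.

For each $t\times m$ matrix $M$ over $\mathbb F_2$ we define a proper right-linear grammar $G_M$ over $T$. It has a start symbol and non-terminals $C_{j,\epsilon}$ for $1\le j\le t$ and $\epsilon\in\mathbb F_2$, making $2t+1=n-2$ in all. For each $a\in T$ it has the productions

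$$C_{j,\epsilon}\to a\,C_{j,\,\epsilon+(M\varphi(a))_j},\qquad\text{and}\qquad C_{j,\epsilon}\to a\ \text{ if }(M\varphi(a))_j=\epsilon .$$

The start symbol has all the right-hand sides of $C_{1,1},\dots,C_{t,1}$. Thus $C_{j,\epsilon}$ generates the non-empty strings $w$ with $(M\varphi(w))_j=\epsilon$, and $L(G_M)=\{w:M\varphi(w)\ne0\}$.

The family for Theorem 2 consists of the right-linear grammars $G_M^{(2)}$. They have size $t^{O(1)}$, and by Lemma 8 their languages are

$$K_M=J\cup\{c(w):M\varphi(w)\ne0\}.$$

The teacher will answer as though the target language were

$$K=J\cup\{c(w):\varphi(w)\ne0\}.$$

A uniformly random $M$ sends a given non-zero vector to zero with probability $2^{-t}$. So for every $z\in\Sigma^*$,

$$\Pr_M[\,K_M\text{ and }K\text{ disagree on }z\,]\le2^{-t}. \tag{3}$$

### 3.5 Short counter-examples

The teacher needs a counter-example to every hypothesis. Its length must not grow with the size of the hypothesis, since long counter-examples give the learner more time. The next lemma provides one, without assuming that the hypothesis is $k$-bounded.

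**Lemma 10** *Let $H$ be a context-free grammar over $\Sigma$ with at most $t$ non-terminals and size at most $2^t$. Then $L(H)$ and $K$ disagree on $c(w)$ for some $w\in T^+$ with $|w|\le(m+3)(m^5+m)$.*

Suppose they agree on all these strings. We shall construct a parse tree of $H$ for one of them with $\varphi(w)=0$, which is a contradiction.

*Types.* Call a parse tree of $H$ *short* if its root is labelled with the start symbol and its yield is $c(w)$ for some $w$ with $|w|\le m^5+m$. Each leaf is labelled with one terminal or with $\lambda$.

Suppose an internal node has label $A$ and yield $y$, and that $i$ terminals lie to its left. Its *type* is

$$(A,\ i\bmod\rho,\ (i+|y|)\bmod\rho).$$

There are at most $R$ types. Two nodes of type $\tau$ in a short tree, one below the other, determine a derivation $A\Rightarrow^*xAx'$. We call this a *pump* of type $\tau$, with *value* $\varphi(xx')$.

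Number the positions of a string from $0$. A string belongs to $c(T^+)$ exactly when its length is $n+2$ modulo $\rho$ and its symbols are as follows: $\#$ at positions congruent to $0$, letters of $T$ at positions congruent to $n+1$, and zeros elsewhere.

Consequently, if a parse tree has its yield in $c(T^+)$, this remains true after either of the following operations at a node of type $\tau$:

- replacing its subtree by the subtree at a node of type $\tau$ in any short tree;
- inserting a pump of type $\tau$.

Both operations preserve, modulo $\rho$, the total length and the position of every symbol. They can therefore be repeated.

*Choice of a vector.* For each type $\tau$ that occurs in a short tree, let $Y_\tau$ be the set of vectors $\varphi(y)$, where $y$ is the yield of a node of type $\tau$ in a short tree. Let $E_\tau$ be the affine hull of $Y_\tau$. Let $Z_\tau$ be the linear span of the values of the pumps of type $\tau$.

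This gives a list of at most $2R$ affine subspaces. The *direction* of an affine subspace is the linear subspace of which it is a translate. By (2), the directions of the listed subspaces that are not thin have an intersection of codimension less than $m$. Fix a non-zero vector $d$ in that intersection.

*Choice of a string.* There is a string $u=u_1\cdots u_{m^5}$ over $T_0$ with the following two properties.

(i) No substring of $u$ of length $m$ occurs in a string obtained from a right-hand side of $H$ by erasing all symbols outside $T_0$.

(ii) If $I$ is a non-empty set of positions of $u$ that is a union of at most two intervals, then $\sum_{i\in I}\varphi(u_i)$ lies in no thin subspace on the list.

To see this, choose $u$ uniformly at random. Property (i) forbids at most $2^t$ strings, so it fails with probability at most $m^52^t|T_0|^{-m}\le m^52^{t-m}$.

For (ii), there are at most $m^{20}$ sets $I$ and at most $2R\le m$ subspaces. Fix a set $I$ and a thin subspace, and condition on all the letters except one whose position is in $I$. By Lemma 9, applied to a translate of the subspace, the sum lies in the subspace with probability at most $6m^{-22}$. Hence (ii) fails with probability at most $6/m$. The two failure probabilities total less than $1$, as required.

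Choose a string $v$ of at most $m$ letters from $T-T_0$ such that $\varphi(uv)=d$. Then $c(uv)\in K$, so by supposition $c(uv)$ has a parse tree in $H$. Fix such a tree; it is short.

*Many nodes of one type.* For an internal node $\xi$, let $I(\xi)$ be the interval of positions of $u$ whose leaves lie below $\xi$.

Cut $u$ into $m^4$ segments of length $m$. By (i), the leaves of a segment do not all have the same parent. So each segment contains two consecutive positions whose leaves have different parents. At least one of these parents is an ancestor of only one of the two leaves, since otherwise each parent would be an ancestor of the other.

Thus each segment contains two consecutive positions separated by an end of some interval $I(\xi)$. An interval has two ends, so there are at least $m^4/2$ nodes whose intervals are non-empty and pairwise distinct.

At least $m^4/(2R)\ge m^3>(m+1)^2$ of these nodes have the same type $\tau$. A partial order with more than $(m+1)^2$ elements has a chain or an antichain of $m+2$ elements. We apply this to the ancestor relation.

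*Case 1: $m+2$ of the nodes lie on one branch.* Consecutive nodes determine $m+1$ pumps of type $\tau$, with disjoint sets of leaves. One of these pumps contains no letter of $v$. The positions of $u$ that it contains form a non-empty union of at most two intervals, and its value belongs to $Z_\tau$. By (ii), $Z_\tau$ is not thin. Hence $d\in Z_\tau$.

It follows that $d$ is the sum of the values of at most $m$ pumps of type $\tau$. Insert these pumps at a node of type $\tau$. The new yield is a string $c(w)$ with

$$\varphi(w)=d+d=0\qquad\text{and}\qquad |w|\le(m+1)(m^5+m).$$

*Case 2: $m+2$ of the nodes have disjoint subtrees.* One of these subtrees contains no letter of $v$. Its yield $y$ satisfies $\varphi(y)\in E_\tau$, and $\varphi(y)$ is a sum over a non-empty interval of positions of $u$. By (ii), $E_\tau$ is not thin. Hence its direction $E'$ contains $d$.

Fix $\eta_0\in Y_\tau$. The vectors $\eta+\eta_0$ with $\eta\in Y_\tau$ span $E'$ and include zero. Since $\dim E'\le m$, every element of $E'$ is a sum of exactly $m+2$ of them, with repetition allowed. The set of sums of $m+2$ elements of $Y_\tau$ is therefore the whole coset $(m+2)\eta_0+E'$, which is closed under adding $d$.

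So we can replace the $m+2$ subtrees by subtrees of type $\tau$ from short trees in such a way that the total value of $\varphi$ changes by $d$. The new yield is a string $c(w)$ with

$$\varphi(w)=0\qquad\text{and}\qquad |w|\le(m+3)(m^5+m).$$

In either case $c(w)\in L(H)-K$, contrary to our supposition. Lemma 10 follows.

### 3.6 The lower bound and the dichotomy

We first prove Theorem 2. Run the learner, answering membership queries according to $K$. Answer each equivalence query of size at most $2^t$ with a string given by Lemma 10. These strings have length at most $\rho(m+3)(m^5+m)=O(t^{25})$.

Stop as soon as the learner has made $2^t-1$ queries, has produced a hypothesis of size greater than $2^t$, or has halted. Record the string asked or returned in each answered query. If the learner has halted after fewer than $2^t-1$ queries with an output of size at most $2^t$, record also a string on which that output disagrees with $K$.

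Fewer than $2^t$ strings are recorded. By (3), there is a matrix $M$ such that $K_M$ agrees with $K$ on all of them. So every answer given is legal for the target $G_M^{(2)}$. For the same reason the learner cannot compute forever between queries.

If the learner halted before reaching either limit, its output is wrong for this target. A correct learner must therefore reach one of the limits, and Theorem 2 is proved.

**Lemma 11** *Suppose some cycle of $D$ misses $Q$. Then every right-linear grammar of the form $G^{(2)}$ has an equivalent right-linear grammar that conforms to $D$ and is larger by only $O(|N|)$. In this grammar each visible non-terminal generates either $L(G^{(2)})$ or the empty set, and which of these holds depends only on $D$ and $Q$.*

Fix a cycle that misses $Q$, and a shortest path $S=B_0,B_1,\dots,B_j$ from $S$ to that cycle. Since $S\in Q$, we have $j\ge1$. Let $B'$ be the successor of $B_j$ on the cycle.

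Include $B_i\to B_{i+1}$ for $0\le i<j-1$. Give $B_{j-1}$ the right-hand sides of the start symbol of $G^{(2)}$, with $B_j$ in place of $X$. Give $B_j$ the right-hand sides of $X$, with $B'$ in place of $X$. Each other vertex of the cycle has one production, whose right-hand side is its successor. The remaining non-terminals have no productions.

The vertices of the cycle generate $L(G^{(1)})$, and all of them are hidden. The vertices $B_0,\dots,B_{j-1}$ generate $L(G^{(2)})$, and the rest generate nothing. Lemma 11 follows.

By Lemma 11, a learner for the class in Theorem 1(b) yields a learner for the right-linear grammars $G^{(2)}$ that uses the same hypotheses and only equivalence and ordinary membership queries. Taking $t\ge r$ sufficiently large in Theorem 2 proves Theorem 1(b).

For Corollary 4 we use the following theorem of Angluin and Kharitonov [4]: under any one of the three stated assumptions, nondeterministic finite acceptors are not predictable in polynomial time with membership queries. A polynomial-time learner using equivalence and membership queries and general hypotheses would give such a predictor, by replacing equivalence queries with random sampling [2]. So there is no such learner for right-linear grammars. The reduction of Section 3.3 then shows that there is none for the right-linear grammars $G^{(2)}$ in the binary encoding. This is the first assertion of Corollary 4, and Lemma 11 gives the second.

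It remains to prove Theorem 1(a). Suppose every cycle of $D$ meets $Q$, and let $G$ conform to $D$. If there are hidden non-terminals, one of them, say $A$, has no hidden non-terminal in any of its right-hand sides. Replace the occurrences of $A$ in the other productions by the right-hand sides of $A$, in all possible combinations, and delete $A$.

This preserves the languages of the remaining non-terminals and creates no new dependency on a hidden one. It turns a $k$-bounded grammar of size $s$ into a $k^2$-bounded grammar of size $s^{O(k)}$.

After $|N-Q|$ such steps we have a grammar with non-terminal set $Q$. Since $k$ and $N$ are fixed, it has size polynomial in the size of $G$, and it is $k'$-bounded for a constant $k'$ known to the learner. Our teacher answers membership queries for all of its non-terminals, so the algorithm of [1] learns it in polynomial time. The proof of Theorem 1 is complete.

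## 4 Comparison with earlier constructions

The closest result on learning is that of Angluin and Kharitonov [4], from which we take the idea of making membership queries useless by giving malformed strings a known label. Corollary 4 reduces the number of non-terminals in their theorem from unbounded to two. By [1], this cannot be reduced to one for any fixed $k$. Theorems 1 and 2 do not depend on [4] or on any unproved assumption.

The closest construction is that of Mika and Szykuła [12], who prove PSPACE-completeness results for the star of a finite set of strings. They follow each letter by a run of padding, represent a state by the place in the run where a factor ends, and accept strings that depart from the pattern whatever follows. For right-linear $G$, Lemma 7 is essentially their device. The additions here are padding at either end, which allows every $k$-bounded grammar to be simulated without increasing $k$, and the second non-terminal that conceals the states.

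Jeż and Okhotin [10] simulate many non-terminals by one in conjunctive grammars over a unary alphabet, and deduce undecidability results. Their grammars have intersection available. Rozenberg [13] proves that equality of the sets of sentential forms of linear grammars is undecidable, for grammars with many non-terminals. We know of no earlier proof of Theorem 5.

The test $M\varphi(w)\ne0$ is the familiar randomized test for inequality [11]. Answering queries according to a language on which nearly all targets agree, but which no small hypothesis represents, follows the methods of approximate fingerprints [3] and certificates [7]. The new step in Theorem 2 is Lemma 10.

## 5 Remarks

The productions for $S$ in $G^{(2)}$ depend only on $T$ and $n$. Our negative results therefore hold even if the learner is told every production of every visible non-terminal. If membership queries for $X$ are allowed, the same targets can be learned in polynomial time by [1].

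The unconditional bound uses a terminal alphabet of size polynomial in $t$ and limits the number of non-terminals in a hypothesis. Corollary 4 removes both restrictions at the price of a cryptographic assumption. We have not proved Theorem 2 for a fixed alphabet.

Two further questions remain. The degree of the polynomial in Theorem 1(a) grows with the number of hidden non-terminals, and we do not know how fast it must grow. Also, our hard grammars are ambiguous. We do not know whether unambiguous $k$-bounded grammars with a fixed number of non-terminals can be learned from equivalence and membership queries.
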